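\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Span}{\operatorname{span}}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Controllability of the Rabi model\\ for every nonzero coupling: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rabi model couples a two-level system to one bosonic mode. Boscain, Mason, Panati and Sigalotti proved that a bounded field acting linearly on the mode makes it approximately controllable for almost every value of the coupling. We give a short proof of this theorem that uses neither eigenvalue expansions nor non-resonance conditions. Recurrence, the Trotter formula and six operator identities reduce the problem to the Law--Eberly sequence of two-level rotations. The proof covers every nonzero coupling and all positive frequencies of the two subsystems, and the control needs to take only two values. It gives no bound on the control time.
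\end{abstract}

\section{Introduction and description of the model}

\subsection{The Rabi Hamiltonian}

The state space of a bosonic mode coupled to a two-level system is $\Hi=L^2(\R,\C)\otimes\C^2$. On the first factor, let $X$ be multiplication by $x$, and put
\[
P=-\iu\partial_x,\qquad K=\tfrac12(P^2+X^2).
\]
On the second factor act the Pauli matrices
\[
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\sigma_2=\begin{pmatrix}0&-\iu\\ \iu&0\end{pmatrix},\qquad
\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
Tensor signs and identity factors will usually be dropped. Given frequencies $\omega,\Omega>0$ and a coupling $g\in\R$, the Rabi Hamiltonian is
\begin{equation}\label{rabi}
H=\omega K+\frac{\Omega}{2}\,\sigma_3+g\,X\sigma_1 .
\end{equation}
Its origin in cavity quantum electrodynamics is explained in \cite{JC,BMPS}.

\subsection{The Jaynes--Cummings interaction}

With $a=(X+\iu P)/\sqrt2$, $a^\dag=(X-\iu P)/\sqrt2$ and $\sigma_\pm=(\sigma_1\pm\iu\sigma_2)/2$, define
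\begin{equation}\label{J}
J=a\sigma_++a^\dag\sigma_-=\frac1{\sqrt2}\,(X\sigma_1-P\sigma_2).
\end{equation}
The Jaynes--Cummings model \cite{JC} has $J/\sqrt2$ in place of $X\sigma_1$ in \eqref{rabi}. It is usually introduced as a weak-coupling approximation. Here $J$ plays a different role: its flow turns out to be a limit of propagators of the controlled Rabi model, for any $g\neq0$.

\subsection{The external control field}

As in \cite{BMPS}, the controller has access to the bosonic mode only. A field of amplitude $u(t)\in[0,\delta]$ adds the term $u(t)X$ to the Hamiltonian. The spin can therefore be influenced only through the coupling, and the drift $H$ can be neither switched off nor reversed.

\subsection{Related controllability results}

When the spin and the interaction $J$ can be driven separately, Law and Eberly \cite{LE} showed how to prepare any finite superposition of Fock states, one level at a time. Infinite-dimensional results for systems with several such controls were obtained in \cite{YL,EP,KZS}.

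For the single control $u(t)X$, approximate controllability of the Rabi model for almost every $g$ is due to Boscain, Mason, Panati and Sigalotti \cite{BMPS}, who work under the assumption $|\Omega-\omega|\ll\Omega$. They apply the non-resonance criterion of \cite{BCCS}. To check its hypotheses they continue the eigenpairs analytically in $g$, expand the eigenvalues to fourth order and the eigenvectors to first order, and treat $\omega=\Omega$ separately. Pinna and Panati \cite{PP} used the same criterion for the nearly resonant Jaynes--Cummings model, with a countable set of couplings excluded.

The tools used below are known. Recurrence was used to reverse a drift in \cite{BB,Keyl}. Lonigro \cite{Lon} combines it with the Trotter formula to avoid non-resonance conditions for two-valued controls, in the case of rank-one control operators. Beauchard and Pozzoli \cite{BP} use the Trotter formula together with conjugation by reachable unitaries. Cancelling a term of a Hamiltonian by a spin flip is the idea behind spin echo and dynamical decoupling \cite{VKL}. The last step of our proof is the algorithm of \cite{LE}. What we add is the observation that a short chain of conjugations extracts the Law--Eberly generators from $H$ and $X$ alone.

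\section{Approximate controllability for every nonzero coupling}

The control system is
\begin{equation}\label{system}
\iu\partial_t\psi=\big(H+u(t)X\big)\psi,\qquad u(t)\in[0,\delta].
\end{equation}
For constant $u$ the operator $H+uX$ is self-adjoint on $D(K)$ (see the Appendix), so piecewise constant controls define unitary propagators. The system is called \emph{approximately controllable} if, for all unit vectors $\psi_0,\psi_1\in\Hi$ and all $\varepsilon>0$, the propagator $V$ of some piecewise constant control on a finite time interval satisfies $\|V\psi_0-\psi_1\|<\varepsilon$.

\begin{theorem}\label{main}
Let $\omega,\Omega,\delta>0$ and $g\neq0$. Then system \eqref{system} is approximately controllable, and controls with values in $\{0,\delta\}$ suffice.
\end{theorem}

This contains \cite[Theorem 1]{BMPS}. The condition $g\ne0$ is necessary, since for $g=0$ every propagator commutes with $\sigma_3$.

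The only analytic results quoted in the proof are three textbook theorems, those of Trotter, Nelson and Kato--Rellich. Each is stated where it is used.

\section{An abstract reachability result}

Let $\Hi$ be a separable Hilbert space and $\Sw$ a dense subspace. Let $\V$ be a real vector space of operators with domain $\Sw$, and let $H_0,H_1\in\V$.

\begin{assumption}\label{ass}
Every element of $\V$ is essentially self-adjoint. The closures of $H_0$ and $H_1$ each have an orthonormal basis of eigenvectors.
\end{assumption}

For $A\in\V$, the symbol $e^{\iu tA}$ refers to the closure $\bar A$. The unitary group $\mathcal U(\Hi)$ carries the strong operator topology, in which multiplication and inversion are continuous.

\begin{definition}
Let $\Rc$ be the set of finite products of the operators $e^{-\iu tH_0}$ and $e^{-\iu tH_1}$ with $t\geq0$. Let $G$ be the closure of $\Rc$ in $\mathcal U(\Hi)$, and put
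\[
\Li=\{A\in\V \mid e^{\iu tA}\in G\text{ for all }t\in\R\}.
\]
\end{definition}

\begin{prop}\label{rules}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] $G$ is a group, and $H_0,H_1\in\Li$;
\item[(b)] $\Li$ is a real vector space;
\item[(c)] if $A\in\Li$, $U\in G$, $U\Sw=\Sw$ and $UAU^{-1}\in\V$, then $UAU^{-1}\in\Li$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $A$ be $H_0$ or $H_1$, with eigenvalues $\lambda_1,\lambda_2,\dots$ By the pigeonhole principle on the $n$-torus, there is $t_n\geq n$ such that $|e^{-\iu t_n\lambda_k}-1|<1/n$ for all $k\leq n$. Then $e^{-\iu t_nA}\to1$ on each eigenvector, hence strongly. For every real $t$ it follows that
\[
e^{\iu tA}=\lim_{n\to\infty}e^{-\iu(t_n-t)A}\in G .
\]
Since $G$ is closed under products, it contains the group generated by $\Rc$. It is therefore the closure of that group, and is itself a group.

(b) Real multiples of elements of $\Li$ are in $\Li$ by definition. Trotter's theorem \cite[Theorem VIII.31]{RS} says that if the sum of two self-adjoint operators $\bar A,\bar B$ is essentially self-adjoint on $D(\bar A)\cap D(\bar B)$, then
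\[
e^{\iu t(A+B)}=\lim_{n\to\infty}\big(e^{\iu tA/n}e^{\iu tB/n}\big)^n\quad\text{strongly}.
\]
This applies to $A,B\in\Li$, because $A+B\in\V$ is already essentially self-adjoint on the smaller domain $\Sw$. Hence $A+B\in\Li$.

(c) The closure of $UAU^{-1}$ is $U\bar AU^{-1}$. Its unitary group is $Ue^{\iu tA}U^{-1}$, which lies in $G$.
\end{proof}

\section{Proof of Theorem~\ref{main}}

The proof has two steps. We first show that $\sigma_1$, $\sigma_3$ and $J$ belong to $\Li$. We then use their flows to send every finite combination of basis states to one fixed state.

Take $\Sw=\Sw(\R)\otimes\C^2$, where $\Sw(\R)$ is the Schwartz space, and
\begin{equation}\label{V}
\V=\{cK+M_0+XM_1+PM_2 \mid c\in\R,\ M_j\text{ Hermitian }2\times2\text{ matrices}\}.
\end{equation}
Put $H_0=H$ and $H_1=H+\delta X$. Assumption~\ref{ass} is checked in the Appendix. The set $\Rc$ consists of the propagators of \eqref{system} for piecewise constant controls with values in $\{0,\delta\}$.

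\subsection{Step 1: Isolating the generators}\label{step1}

We shall conjugate by $e^{\pm\iu X}$, by $e^{\pm\iu P}$, by $e^{\iu\pi\sigma_j/2}=\iu\sigma_j$, and by
\[
R=e^{\iu\pi K/2}\,e^{\iu\pi\sigma_3/4}.
\]
All of these map $\Sw$ onto itself; recall that $e^{\iu\pi K/2}$ is the inverse Fourier transform up to a phase. On $\Sw$ one has the standard relations
\[
e^{\mp\iu X}Pe^{\pm\iu X}=P\pm1,\qquad e^{\pm\iu P}Xe^{\mp\iu P}=X\pm1,
\]
\[
RXR^{-1}=P,\qquad R\sigma_1R^{-1}=-\sigma_2 .
\]
Together with the anticommutation of $\sigma_1$ and $\sigma_3$, they give the six identities below, in which every conjugate belongs to $\V$. Read them in order. In each line the left-hand side is in $\Li$, by Proposition~\ref{rules} and the preceding lines.
\begin{align}
H_1-H&=\delta X, &&\text{so } X\in\Li;\label{i1}\\
e^{-\iu X}He^{\iu X}-e^{\iu X}He^{-\iu X}&=2\omega P, &&\text{so } P\in\Li;\label{i2}\\
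e^{\iu P}He^{-\iu P}-e^{-\iu P}He^{\iu P}-2\omega X&=2g\sigma_1, &&\text{so } \sigma_1\in\Li;\label{i3}\\
H-\sigma_1H\sigma_1&=\Omega\sigma_3, &&\text{so } \sigma_3\in\Li;\label{i4}\\
H-\sigma_3H\sigma_3&=2gX\sigma_1, &&\text{so } X\sigma_1\in\Li;\label{i5}\\
X\sigma_1+R\,X\sigma_1R^{-1}&=\sqrt2\,J, &&\text{so } J\in\Li.\label{i6}
\end{align}
The last line requires $R\in G$. This holds because $\sigma_3\in\Li$ and $\omega K=H-\frac\Omega2\sigma_3-gX\sigma_1\in\Li$, by \eqref{i4} and \eqref{i5}. The only property of the parameters that we used is that $\delta,\omega,g,\Omega$ are nonzero.

\subsection{Step 2: Emptying the levels one at a time}\label{step2}

This step is the Law--Eberly argument \cite{LE}. Let $\varphi_0,\varphi_1,\dots$ be the normalized Hermite functions, so that $a\varphi_0=0$, $a\varphi_n=\sqrt n\,\varphi_{n-1}$ and $a^\dag\varphi_{n-1}=\sqrt n\,\varphi_n$ for $n\geq1$. The vectors
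\[
e_{2n}=\varphi_n\otimes(0,1)^T,\qquad e_{2n+1}=\varphi_n\otimes(1,0)^T,\qquad n\geq0,
\]
form an orthonormal basis of $\Hi$. In this basis:
\begin{itemize}
\item $\sigma_3e_k=(-1)^{k+1}e_k$;
\item $\sigma_1$ exchanges $e_{2n}$ and $e_{2n+1}$;
\item $Je_0=0$, and $Je_{2n-1}=\sqrt n\,e_{2n}$, $Je_{2n}=\sqrt n\,e_{2n-1}$ for $n\geq1$.
\end{itemize}
Put $E_m=\Span(e_0,\dots,e_m)$ and $E_{-1}=\{0\}$. We claim that, for $m\geq1$, every unit vector $\chi\in E_m$ is sent to $e_0$ by an element of $G$.

Let $A=\sigma_1$ if $m$ is odd, and $A=J$ if $m$ is even. Both $A$ and $\sigma_3$ preserve the two summands of
\[
E_m=E_{m-2}\oplus\Pi,\qquad \Pi=\Span(e_{m-1},e_m).
\]
On $\Pi$ they act as nonzero real multiples of the first and third Pauli matrices, respectively. By the Euler angle decomposition, the operators
\[
U=e^{\iu\alpha\sigma_3}e^{\iu\beta A}e^{\iu\gamma\sigma_3},\qquad \alpha,\beta,\gamma\in\R,
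\]
induce all of $\mathrm{SU}(2)$ on $\Pi$. They preserve $E_{m-2}$, and they lie in $G$ by Step~1. Since $\mathrm{SU}(2)$ is transitive on spheres, one of them sends the component $v\in\Pi$ of $\chi$ to $\|v\|e_{m-1}$. If $m=1$, then $U\chi=e_0$. If $m>1$, then $U\chi\in E_{m-1}$, and the claim follows by induction.

Now let $\psi_0,\psi_1$ be unit vectors and $\varepsilon>0$. For $j=0,1$, choose a unit vector $\chi_j\in\bigcup_mE_m$ with $\|\chi_j-\psi_j\|<\varepsilon/3$, and $U_j\in G$ with $U_j\chi_j=e_0$. The element $U_1^{-1}U_0$ of $G$ maps $\chi_0$ to $\chi_1$. As $\Rc$ is dense in $G$, some $V\in\Rc$ satisfies $\|V\chi_0-\chi_1\|<\varepsilon/3$. Then $\|V\psi_0-\psi_1\|<\varepsilon$, which proves Theorem~\ref{main}.\qed

\subsection{Two remarks}

Neither remark is needed for Theorem~\ref{main}. In both, $\omega,\Omega,\delta>0$ and $g\neq0$.

\paragraph{Several states at once.}
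The identity $1=e^{\iu P}Xe^{-\iu P}-X$ also belongs to $\Li$. By \cite[Theorem 3.2]{KZS}, the flows of $1$, $\sigma_1$, $\sigma_3$ and $J$ generate a strongly dense subgroup of $\mathcal U(\Hi)$. Combined with Step~1, this gives $G=\mathcal U(\Hi)$. Thus one two-valued control can approximate any given unitary on any finite set of states.

\paragraph{The Jaynes--Cummings drift.}
Theorem~\ref{main} remains true when $H$ is replaced by $H'=\omega K+\frac\Omega2\sigma_3+\frac g{\sqrt2}J$. For the control operator $X$, this reduces the exceptional set of \cite{PP} to $\{0\}$. Only Step~1 changes. As in \eqref{i1} and \eqref{i2}, we find that $X$ and $Y=2\omega P-g\sigma_2$ belong to $\Li$. Hence $e^{\iu sP}=e^{2\pi\iu Y/g}\in G$, where $s=4\pi\omega/g$. The identities
\begin{align*}
e^{\iu sP}H'e^{-\iu sP}-e^{-\iu sP}H'e^{\iu sP}-2s\omega X&=sg\sigma_1,
& Y-\sigma_1Y\sigma_1&=-2g\sigma_2,\\
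e^{-\iu\pi\sigma_1/4}\sigma_2e^{\iu\pi\sigma_1/4}&=\sigma_3,
& H'-\sigma_3H'\sigma_3&=\sqrt2\,gJ
\end{align*}
then show in turn that $\sigma_1,\sigma_2,\sigma_3,J\in\Li$.

\section*{Appendix: self-adjointness and compactness of the resolvent}

The following standard facts give Assumption~\ref{ass} for the space \eqref{V}.

\begin{prop}
Every $A=cK+M_0+XM_1+PM_2\in\V$ is essentially self-adjoint on $\Sw$. If $c>0$, then $\bar A$ has domain $D(K)$ and compact resolvent, hence an orthonormal basis of eigenvectors.
\end{prop}

\begin{proof}
Let $D_n=\Span(\varphi_0,\dots,\varphi_n)\otimes\C^2$. Writing $A$ in terms of $a$ and $a^\dag$ shows that $AD_n\subset D_{n+1}$, and that $\|A\psi\|\leq C(n+1)\|\psi\|$ on $D_n$ with $C$ independent of $n$. For $\psi\in D_n$ and $0<t<1/C$ we get
\[
\sum_{k\geq0}\frac{t^k}{k!}\|A^k\psi\|\leq\sum_{k\geq0}\binom{n+k}{k}(Ct)^k\|\psi\|<\infty ,
\]
that is, $\psi$ is an analytic vector. By Nelson's theorem \cite[Theorem X.39]{RS}, a symmetric operator with a dense set of analytic vectors is essentially self-adjoint.

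Now let $c>0$. For $Q\in\{X,P\}$, $\psi\in D(K)$ and any $\eta>0$,
\[
\|Q\psi\|^2\leq2\langle\psi,K\psi\rangle\leq\big(\eta\|K\psi\|+\eta^{-1}\|\psi\|\big)^2 .
\]
So $M_0+XM_1+PM_2$ has relative bound zero with respect to $cK$. By the Kato--Rellich theorem \cite[Theorem X.12]{RS}, adding a symmetric operator of relative bound less than one preserves self-adjointness and the domain. Hence $D(\bar A)=D(K)$. Finally,
\[
(\bar A-\iu)^{-1}=K^{-1}\cdot K(\bar A-\iu)^{-1}
\]
is compact, because $K^{-1}$ is compact and the second factor is bounded by the closed graph theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} K.~Beauchard and E.~Pozzoli.
Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms.
arXiv:2410.02383.

\bibitem{BB} R.~S. Bliss and D.~Burgarth.
Quantum control of infinite dimensional many-body systems.
arXiv:1308.4629.

\bibitem{BCCS} U.~Boscain, M.~Caponigro, T.~Chambrion, and M.~Sigalotti.
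A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule.
\emph{Comm. Math. Phys.}, 311:423--455, 2012.

\bibitem{BMPS} U.~Boscain, P.~Mason, G.~Panati, and M.~Sigalotti.
Controllability of spin-boson systems. arXiv:1503.05937.
Published as: On the control of spin-boson systems. \emph{J. Math. Phys.}, 56:092101, 2015.

\bibitem{EP} S.~Ervedoza and J.-P. Puel.
Approximate controllability for a system of Schr\"odinger equations modeling a single trapped ion.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 26:2111--2136, 2009.

\bibitem{JC} E.~T. Jaynes and F.~W. Cummings.
Comparison of quantum and semiclassical radiation theories with application to the beam maser.
\emph{Proc. IEEE}, 51:89--109, 1963.

\bibitem{Keyl} M.~Keyl.
Quantum control in infinite dimensions and Banach-Lie algebras: Pure point spectrum.
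arXiv:1812.09211.

\bibitem{KZS} M.~Keyl, R.~Zeier, and T.~Schulte-Herbr\"uggen.
Controlling several atoms in a cavity.
\emph{New J. Phys.}, 16:065010, 2014. Theorem numbering as in arXiv:1401.5722.

\bibitem{LE} C.~K. Law and J.~H. Eberly.
Arbitrary control of a quantum electromagnetic field.
\emph{Phys. Rev. Lett.}, 76:1055--1058, 1996.

\bibitem{Lon} D.~Lonigro.
Rank-one quantum control in infinite dimensions with application to closed waveguides.
arXiv:2612.48969.

\bibitem{PP} L.~Pinna and G.~Panati.
Approximate controllability of the Jaynes-Cummings dynamics.
\emph{J. Math. Phys.}, 59, 2018. arXiv:1712.05666.

\bibitem{RS} M.~Reed and B.~Simon.
\emph{Methods of Modern Mathematical Physics}, volumes I and II.
Academic Press, 1980 and 1975.

\bibitem{VKL} L.~Viola, E.~Knill, and S.~Lloyd.
Dynamical decoupling of open quantum systems.
\emph{Phys. Rev. Lett.}, 82:2417--2421, 1999.

\bibitem{YL} H.~Yuan and S.~Lloyd.
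Controllability of the coupled spin-half harmonic oscillator system.
arXiv:0705.1055.

\end{thebibliography}

\end{document}
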